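\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newcommand{\eps}{\epsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\newtheorem{defn}[thm]{Definition}

\title{The Price of an Approximate Sampler in\\ Instance-wise Sum Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bhattacharya, Mondal and Pradhan showed that, at constant accuracy, about $1/\norm{p}_2$ samples from the weighted sampling distribution $p$ suffice to estimate a sum of weights. We determine how far this extends to a sampler that is only within total variation distance $\eta$ of $p$. For relative error $\eps\le 1/100$ and $\eta$ at most a small constant times $\eps$, we give an algorithm that needs no knowledge of the instance. We prove a lower bound on every instance in which elements of probability at most $\eps^2$ carry at least half of the weight. The two bounds match up to constant factors in the number of samples and in $\eta$. For fixed $\eps$, the bound $O(1/\norm{p}_2)$ survives when $\eta$ is a small multiple of $\norm{p}_2$, and fails on these instances when $\eta/\norm{p}_2\to\infty$. In the same range of $\eps$ and $\eta$, the worst-case sample complexity for $n\ge 1/\eps^2$ elements is
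\[
\Theta\left(\frac{\sqrt n}{\eps}+\frac{\eta n}{\eps\ln(e+\eta^2n/\eps)}+\frac{\eta^2n}{\eps^2\ln^3(e+\eta^4n/\eps^2)}\right).
\]
\end{abstract}

\section{Introduction}

An instance consists of a set $A$ of $n$ elements and weights $w(a)\ge0$ with sum $W>0$. We write $p_a=w(a)/W$. In the sum estimation problem, an algorithm receives independent samples from $p$, each with its weight, and has to approximate $W$. Bhattacharya, Mondal and Pradhan \cite{BMP} analysed this problem instance by instance. They obtain relative error $\eps$ with $O(\frac{1}{\eps^2\norm p_2}+\frac{\ln(1/\norm p_2)}{\norm p_2})$ samples. They also show that $\Omega(\frac1{\eps\norm p_2})$ samples are necessary if there are $O(1)$ distinct weights, each shared by at least $1/\eps^2$ elements.

Their algorithm measures the probability of a set whose mass can be as small as $\Theta(\norm p_2)$, so it relies on a very accurate sampler. Many samplers, such as those based on Markov chains, come with a guarantee only in total variation distance. We therefore study the following problem.

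\begin{defn}[Robust sum estimation]
An \emph{$\eta$-approximate sampler} for an instance returns independent pairs $(a,w(a))$, where $a$ follows a fixed unknown distribution $q$ on $A$ with $\frac12\norm{q-p}_1\le\eta$. An algorithm is an \emph{$(\eps,\eta)$-robust estimator} if, for every instance and every $\eta$-approximate sampler for it, it returns a value in $(1\pm\eps)W$ with probability at least $2/3$. It may decide adaptively when to stop.
\end{defn}

\begin{tcolorbox}[colback=black!5!white,colframe=cyan!50!black,title=Sample complexity for Robust Sum Estimation]
How much sampler error can the $1/\norm p_2$ bound tolerate, and what replaces it on a given instance when the error is larger?
\end{tcolorbox}

The answer is given by one explicit quantity. Throughout, $0<\eps\le1/100$ and $0\le\eta\le\eps$. For a real sample size $m>0$, put $B=\max\{1,\eps\eta m\}$ and $\lambda_a=mp_a$, and define
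\begin{gather}
u_B(\lambda)=\min\left\{1,\ \ B\lambda,\ \ \lambda\ln(B/\eps),\ \ \sqrt\lambda\,\ln^{3/2}\big(e+B\sqrt\lambda\big)\right\},\label{eq:u}\\
I_\eta(m)=\frac{\eps^2}{B}\sum_{a\in A}\lambda_a\,u_B(\lambda_a),\qquad
M_\eta=\min\{m>0: I_\eta(m)\ge1\}.\label{eq:I}
\end{gather}
One can think of $I_\eta(m)$ as the information about $W$ in $m$ samples that the sampler cannot hide.

\begin{thm}[Upper bound]\label{thm:ub}
There is an absolute constant $C$ and an algorithm, given only $\eps\le1/100$ and $\eta\le\eps/C$, with the following guarantee. On every instance and every $\eta$-approximate sampler, with probability at least $9/10$ it draws at most $C\,M_{C\eta}$ samples and returns a value in $(1\pm\eps)W$.
\end{thm}

Our main result is that this bound cannot be improved, even by an estimator designed for the instance at hand. Call an instance \emph{$\eps$-light} if the elements with $p_a\le\eps^2$ carry at least half of the weight. Every instance covered by the lower bound of \cite{BMP} quoted above is $\eps$-light. We place no restriction on the number of distinct weights.

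\begin{thm}[Lower bound]\label{thm:lb}
There is an absolute constant $C$ such that the following holds for $\eps\le1/100$ and $0\le\eta\le\eps$. For every $\eps$-light instance and every $(\eps,\eta)$-robust estimator, there is an $\eta$-approximate sampler for that instance on which the estimator draws more than $M_{\eta/C}/C$ samples with probability at least $1/10$.
\end{thm}

The two bounds agree up to constant factors in the sample size and in $\eta$. To express them using $\norm p_2$ and $n$, let
\[
F(N)=\frac{\sqrt N}{\eps}+\frac{\eta N}{\eps\ln(e+\eta^2N/\eps)}+\frac{\eta^2N}{\eps^2\ln^3(e+\eta^4N/\eps^2)}.
\]

\begin{thm}[Explicit bounds]\label{thm:explicit}
Let $\eps\le1/100$ and $\eta\le\eps/C$ for a sufficiently large absolute constant $C$. In the sense of Theorems~\ref{thm:ub} and~\ref{thm:lb}:
\begin{enumerate}
\item[(a)] If $\eta\le\eps\norm p_2/C$, then $O(M_0)$ samples suffice, and $M_0\le\frac1{\eps^2\norm p_2}$.
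\item[(b)] Every $\eps$-light instance requires $\Omega(F(1/\norm p_2^2))$ samples.
\item[(c)] For $n\ge1/\eps^2$, the worst-case sample complexity over instances with $n$ elements is $\Theta(F(n))$.
\end{enumerate}
\end{thm}

For fixed $\eps$, part (b) gives the lower bound
\[
\Omega\left(\frac1{\norm p_2}+\frac{\eta}{\norm p_2^2\,\ln(e+\eta/\norm p_2)}\right).
\]
So the norm that governs the sample complexity in \cite{BMP} also governs the tolerable error, and a constant sampler error raises the cost to at least nearly its square. Each term of $F$ dominates in some range. For example, when $\eta=\eps/C$, the worst-case complexity is $\Theta(n/\ln n)$ for fixed $\eps$, and $\Theta(n/(\ln\ln n)^3)$ for $\eps=\ln n/\sqrt n$.

The case $\eta=0$ also closes the gap between the bounds of \cite{BMP} for $\eps\le 1/100$. On $\eps$-light instances the optimal sample size is $\Theta(M_0)$, where $M_0$ solves $\sum_a\min\{mp_a,m^2p_a^2\}=1/\eps^2$.

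\section{Technical overview}

A capture--recapture estimator counts repeated samples. An approximate sampler can create many repetitions by moving a little mass onto a few elements. We instead give the score $1-L_r(k)$ to a sample that has been seen $r$ times before, where $L_r$ is a Laguerre polynomial and $k$ depends on the weight of the element. The expected score of an element is a $2$-Lipschitz function of its sampling rate, whatever the value of $k$. Hence the sampler can shift the expected total score by only $O(\eta m)$. For a light element, the sensitivity of the score to $W$ grows linearly with $k$. We take $k$ as large as the variance permits, which leads to \eqref{eq:u}. We then return the value of $W$ for which the weights predict the observed score.

For the lower bound, we delete a random $\Theta(\eps)$ fraction of the weight, which raises the sampling rates of the remaining elements by a factor $1+\Theta(\eps)$. The sampler uses its error to hide this change. Each term of \eqref{eq:u} corresponds to one way of treating an element:
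\begin{itemize}
\item The term $1$: keep the element, and let the sampler conceal the change in its rate.
\item The term $B\lambda$: delete the element at random, and sample honestly.
\item The logarithmic terms: delete it at random, and occasionally use an unusual rate so that many moments of the rate are the same with and without deletions. One term comes from a total variation bound and the other from a $\chi^2$ bound.
\end{itemize}
These choices are made independently for each element, so we do not need blocks of equal weights.

\section{Related works}

Sum estimation from exact weighted samples was introduced by Motwani, Panigrahy and Xu \cite{MPX}, and Beretta and T\v{e}tek \cite{BT} proved the worst-case bound $\Theta(\sqrt n/\eps)$. The closest work to ours is \cite{BMP}. Our first step borrows from it the use of the first collision and of the total weight of a small sample. Fan and Shin \cite{FS} give advice-free algorithms for sums and moments. Their doubling capture--recapture rule stops at essentially the scale $M_0$, so we claim no novelty for our upper bound at $\eta=0$. Braams \cite{Bra} studies self-consistent equations for $W$, and Adar \cite{Ada} gives instance optimal bounds for estimating $\norm p_2$. These bounds are all for exact samplers.

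Eden et al.\ \cite{EHNRT} estimate sums with an inexact sampler by combining collisions of several orders with alternating signs. In their setting the nominal probabilities are known and the sampler error is pointwise multiplicative. Here the unknown is the normalization itself, and the error may be concentrated on a few elements.

For equal weights and constant $\eps,\eta$, the order $n/\ln n$ is what the work of Valiant and Valiant \cite{VV11} leads one to expect. Our contribution is the bound for individual weighted instances and the joint dependence on $\eps$ and $\eta$. Canonne et al.\ \cite{CJKL} determine an analogous tradeoff for tolerant testing against a known distribution, up to logarithmic factors. A constant slack in a distance parameter, as in our theorems, also appears in instance optimal identity testing \cite{VV17}.

Moment matching and its duality with polynomial approximation are established methods \cite{RRSS,WY}, also used in \cite{CJKL}. Our score is inspired by the smoothed Good--Toulmin estimators of Orlitsky, Suresh and Wu \cite{OSW}, which gain a logarithmic factor through oscillating coefficients.

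\section{Preliminaries}

All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ from now on are absolute. Let $\Phi(t)=\sum_ap_a\min\{1,tp_a\}$. This function is continuous and nondecreasing, and takes all values in $[0,1]$. Since $p_a\le\norm p_2$,
\begin{equation}\label{eq:phi}
\Phi(t)\le t\norm p_2^2,\qquad \Phi(1/\norm p_2)=\norm p_2 .
\end{equation}

\begin{lem}\label{lem:basic}
\begin{enumerate}
\item[(a)] $u_B(\lambda)$ is nondecreasing in $\lambda$ and $B$, the ratio $u_B(\lambda)/\lambda$ is nonincreasing in $\lambda$, and $u_B(\lambda)/B$ is nonincreasing in $B$. Also, $u_1(\lambda)=\min\{1,\lambda\}$.
\item[(b)] $I_\eta(m)$ is nondecreasing in $m$, and $I_\eta(tm)\ge tI_{t\eta}(m)$ for $t\ge1$. The number $M_\eta$ is finite, is nondecreasing in $\eta$, and satisfies $I_\eta(M_\eta)=1$.
\item[(c)] $\frac1{\eps\norm p_2}\le M_0\le\frac1{\eps^2\norm p_2}$, and $M_\eta=M_0$ whenever $\eps\eta M_0\le1$.
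\end{enumerate}
\end{lem}

\begin{proof}
Part (a) is checked term by term. We use that $\ln(B/\eps)\ge1$, and that $\ln^{3/2}(e+y)/y$ decreases for $y>0$ because $(e+y)\ln(e+y)\ge2y$.

For (b), write $I_\eta(m)=\min\{\eps^2m,\eps/\eta\}\sum_ap_au_B(mp_a)$. This is continuous and nondecreasing in $m$, tends to $0$ as $m\to0$, and is at least $1$ for large $m$. By (a) it is nonincreasing in $\eta$. The pairs $(\eta,tm)$ and $(t\eta,m)$ have the same $B$, which gives the scaling inequality.

For (c), apply \eqref{eq:phi} to $I_0(m)=\eps^2m\Phi(m)$, and note that $I_\eta(m)=I_0(m)$ when $\eps\eta m\le1$.
\end{proof}

\begin{fact}[{\cite[Chapter 18]{LP}}]\label{fact:poi}
Let $N\sim\Poi(\mu)$, let $g$ have polynomial growth, and put $f(\mu)=\EE[g(N)]$. Then $f'(\mu)=\EE[g(N+1)-g(N)]$, and
\[
\var[g(N)]=\sum_{j\ge1}\frac{\mu^j}{j!}f^{(j)}(\mu)^2\le\mu\,\EE\big[(g(N+1)-g(N))^2\big].
\]
\end{fact}

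Let $L_r(k)=\sum_{j=0}^r\binom rj(-k)^j/j!$ be the $r$th Laguerre polynomial. Let $J(x)=\sum_{j\ge0}(-x)^j/j!^2$, so that $J^{(j)}(x)=(-1)^jx^{-j/2}J_j(2\sqrt x)$ in terms of the Bessel functions $J_j$.

\begin{fact}[{\cite[Chapters 10 and 18]{DLMF}}]\label{fact:special}
For $k,x\ge0$ and integers $r,j\ge0$, we have $|L_r(k)|\le e^{k/2}$, $L_r'=-\sum_{i<r}L_i$, and $|J^{(j)}(x)|\le1/j!$. Also, $J(x)\to0$ as $x\to\infty$.
\end{fact}

It follows that $|1-L_r(k)|\le e^{k/2}\min\{2,rk\}$, and hence
\begin{equation}\label{eq:lag}
(1-L_r(k))^2\le4e^k\min\{1,rk\}.
\end{equation}
Define $H(x)=\frac1x\int_0^x(1-J(y))\,dy$, with $H(0)=0$. There is a constant $c_H\in(0,1]$ such that
\begin{equation}\label{eq:H}
c_H\min\{1,x\}\le H(x)\le x/2\quad(x\ge0),\qquad H'(x)\ge1/6\quad(0\le x\le2).
\end{equation}
The upper bound follows from $0\le1-J(y)\le y$. The lower bound holds because $H$ is continuous and positive on $(0,\infty)$, has $H'(0)=1/2$, and tends to $1$. Finally, on $[0,2]$ the series $H'(x)=\sum_{i\ge0}\frac{(-x)^i}{i!(i+2)!}$ alternates with decreasing terms, so $H'(x)\ge1/2-x/6$.

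\section{Algorithm for Robust Sum Estimation}

A \emph{batch of size $m$} consists of $\Poi(m)$ fresh samples. The counts $N_a$ of the elements in a batch are independent, with $N_a\sim\Poi(\mu_a)$ and $\mu_a=mq_a$. Given numbers $k_a\ge0$, the \emph{score} of the batch is
\[
Y=\sum_{a}\ \sum_{r=0}^{N_a-1}\big(1-L_r(k_a)\big).
\]
Only sampled elements contribute to $Y$. Since $\EE\binom{N_a}j=\mu_a^j/j!$, we have $\EE[L_{N_a}(k_a)]=J(k_a\mu_a)$. The function $\mu\mapsto\mu H(k\mu)$ has derivative $1-J(k\mu)\in[0,2]$. So Fact~\ref{fact:poi} gives
\begin{equation}\label{eq:mean}
\EE[Y]=\sum_a\mu_aH(k_a\mu_a),\qquad\Big|\EE[Y]-\sum_a\lambda_aH(k_a\lambda_a)\Big|\le4\eta m.
\end{equation}

Algorithm~\ref{alg} has three phases. It finds $W$ up to a constant factor, chooses a sample size, and then refines the estimate. The absolute constants $K,j_0,C_1,D$ are sufficiently large integers, chosen in this order. We put
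\[
\theta=\frac{c_H}{4K},\qquad \eta'=\frac{32K^2}{\theta}\,\eta .
\]
The constant in Theorem~\ref{thm:ub} is taken large enough that $\eta'\le\eps$ and $3D\eta\le\eps$.

\begin{algorithm}[htbp]
\caption{Sum Estimation using an Approximate Sampler}\label{alg}
\begin{algorithmic}[1]
\Procedure{RobustSum}{$\eps,\eta$}
\State Sample until an element repeats or $\lfloor1/\eta'\rfloor$ samples are drawn. \Comment{Phase 1}
\State Let $Z$ be the number of samples drawn (there is no cap if $\eta=0$), and set $s\gets2K^2Z$.
\State Let $\tau$ be the total weight, with multiplicity, of $s$ fresh samples.
\For{$j=j_0,j_0+1,\ldots$}
\State Compute the score $Y_j$ of a batch of size $4^js$, with $k_a=j\min\{1,\tau/w(a)\}$.
\If{$Y_j\ge\theta4^j$} set $\wt W\gets j4^js\tau/C_1$ and \textbf{break}
\EndIf
\EndFor
\For{$m=1,2,4,\ldots$} \Comment{Phase 2}
\State Set $B\gets\max\{1,\eps\eta m\}$, write $\wt\lambda_a=mw(a)/\wt W$, and draw samples $a_1,\ldots,a_m$.
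\If{$\widehat I(m):=\frac{\eps^2}B\sum_{i=1}^mu_B(\wt\lambda_{a_i})\ge D$} \textbf{break}
\EndIf
\EndFor
\State Draw a batch of size $m$, with counts $N_a$. \Comment{Phase 3}
\State Compute its score $Y$ with $k_a=u_B(\wt\lambda_a)/(25\wt\lambda_a)$, where $k_a=0$ if $w(a)=0$.
\State Let $G(V)=Y-\sum_aN_aH(k_a\,m\,w(a)/V)$.
\State \Return $\widehat W=\inf\{V\ge\wt W/2: G(V)\ge0\}$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lem}[Phase 1]\label{lem:p1}
There is an absolute constant $C_0$, independent of $D$, such that with probability at least $0.95$, Phase 1 draws $O(M_{\eta'})$ samples and finds $\wt W\in[W/C_0,W]$.
\end{lem}

\begin{proof}
Let $T=W/\tau$ and $M=M_{\eta'}$. We show that the first loop finds $T$ up to a constant factor.

\emph{The values $s$ and $\tau$.} When $\eta>0$, the cap on $Z$ gives $\eta s\le\theta/16$, and at most $\theta/(8\eta)$ samples are drawn before the loop. We can couple them with samples from $p$, with failure probability at most $\theta/8\le0.01$. So for this step we assume that the samples follow $p$.

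Let $Z^*$ be the time of the first repetition. The number of colliding pairs among $x$ samples has mean $\binom x2\norm p_2^2$ and variance at most $\binom x2\norm p_2^2+x^3\norm p_3^3$. Since $\norm p_3\le\norm p_2$, the inequalities of Markov and Chebyshev show that, for large $K$,
\begin{equation}\label{eq:Z}
1/K\le Z^*\norm p_2\le K
\end{equation}
with probability at least $0.99$.

Given $s$, let $S_t=\sum_{i=1}^s\min\{1,tp_{a_i}\}$, where the $a_i$ are the samples that define $\tau$. Then $T\le t$ if and only if $S_t\ge1$, and $\var[S_t]\le\EE[S_t]=s\Phi(t)$. Apply Markov's inequality at a $t$ with $s\Phi(t)=1/K$. If $s>K$, also apply Chebyshev's inequality at a $t$ with $s\Phi(t)=K$. With probability at least $1-1/K-K/(K-1)^2\ge0.99$, we obtain
\begin{equation}\label{eq:T}
\frac1{Ks}\le\Phi(T)\le\frac Ks .
\end{equation}
Fix an outcome satisfying \eqref{eq:Z} and \eqref{eq:T}. Then $s=O(1/\norm p_2)=O(M)$ by Lemma~\ref{lem:basic}, and $T\ge\Phi(T)/\norm p_2^2=\Omega(s)$. We claim that
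\begin{equation}\label{eq:TM}
T\le M\ln(e+\eta'M).
\end{equation}
If $Z=Z^*$, then $\Phi(T)\le1/(2KZ)\le\norm p_2/2$, so $T<1/\norm p_2\le M$ by \eqref{eq:phi}. Otherwise $\eta'>0$ and $Z\ge1/(2\eta')$, so $\Phi(T)\le\eta'$. For $B=\max\{1,\eps\eta'M\}$ we have $u_B(\lambda)\le\min\{1,\lambda\ln(e+\eta'M)\}$. Since $I_{\eta'}(M)=1$,
\[
\Phi\big(M\ln(e+\eta'M)\big)\ge\sum_ap_au_B(Mp_a)=\frac B{\eps^2M}\ge\frac{\eta'}\eps>\Phi(T).
\]
This proves \eqref{eq:TM}.

\emph{The loop.} Its samples are fresh and follow $q$. Put $t_j=j4^js$. In iteration $j$, we have $k_a\lambda_a=(t_j/T)\min\{1,Tp_a\}$, and the error term in \eqref{eq:mean} is $4\eta s4^j\le\theta4^j/4$. By \eqref{eq:H} and \eqref{eq:T},
\[
t_j\ge T\ \Longrightarrow\ \EE[Y_j]\ge2\theta4^j,\qquad\qquad t_j\le\frac{\theta T}{2K}\ \Longrightarrow\ \EE[Y_j]\le\frac{\theta4^j}2 .
\]
Fact~\ref{fact:poi}, \eqref{eq:lag} and Jensen's inequality give
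\[
\var[Y_j]\le4e^j\sum_a\mu_a\min\{1,k_a\mu_a\}\le\frac{4e^j}{c_H}\EE[Y_j].
\]
In either case above, $Y_j$ lies on the wrong side of $\theta4^j$ with probability at most $\frac8{c_H\theta}(e/4)^j$. For large $j_0$, these probabilities sum to at most $0.01$.

Outside this event, the loop stops with $t_j>\theta T/(2K)$, and no later than the first $j^*\ge j_0$ with $t_{j^*}\ge T$. Since $t_{j_0}=O(s)=O(T)$ and $t_{j+1}\le8t_j$, we have $t_{j^*}\le C_1T$ for a constant $C_1$. Hence $\wt W=t_j\tau/C_1\in[W/C_0,W]$, where $C_0=2KC_1/\theta$.

\emph{The cost.} Let $j\ge j_0$ be the least integer with $4^j\ge e+2K^2M/s$. Since $\eta'\le2K^2/s$, inequality \eqref{eq:TM} gives $t_j\ge T$. Hence $4^{j^*}s\le4^js=O(s+M)=O(M)$. By Markov's inequality, the batches up to $j^*$ contain $O(M)$ samples with probability at least $0.99$. The five failure probabilities add up to at most $0.05$.
\end{proof}

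From now on, fix $\wt W\in[W/C_0,W]$ and write $u_a=u_B(\lambda_a)$. Then $\lambda_a\le\wt\lambda_a\le C_0\lambda_a$, so $u_a\le u_B(\wt\lambda_a)\le C_0u_a$ by Lemma~\ref{lem:basic}(a).

\begin{lem}[Phase 2]\label{lem:p2}
With probability at least $1-10/D$, Phase 2 selects an $m$ with $I_\eta(m)>D/(4C_0)$ and $m\le6DM_{3D\eta}$.
\end{lem}

\begin{proof}
Since $u_B\in[0,1]$, replacing $p$ by $q$ changes $\EE[\widehat I(m)]$ by at most $\eps^2m\eta/B\le1$. Thus
\[
I_\eta(m)-1\le\EE[\widehat I(m)]\le C_0I_\eta(m)+1,\qquad\var[\widehat I(m)]\le\EE[\widehat I(m)]/B .
\]
Call a power of two $m$ \emph{early} if $I_\eta(m)\le D/(4C_0)$. Then $\EE[\widehat I(m)]\le D/2$, and the probability of stopping at $m$ is at most $4\EE[\widehat I(m)]/(BD^2)$.

Among the early values with $B=1$, the mean $\EE[\widehat I(m)]$ at least doubles when $m$ doubles, so these means sum to at most $D$. Among those with $B>1$, the values $1/B$ sum to at most $2$. So the loop stops at an early value with probability at most $8/D$.

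At the first power of two $m\ge3DM_{3D\eta}$, Lemma~\ref{lem:basic}(b) gives $I_\eta(m)\ge3D$, so $\EE[\widehat I(m)]\ge2D$. By Chebyshev's inequality, the loop continues past this value with probability at most $2/D$.
\end{proof}

\begin{lem}[Phase 3]\label{lem:p3}
If $I=I_\eta(m)$ exceeds a sufficiently large constant depending only on $C_0$, then $\widehat W\in(1\pm\eps)W$ with probability at least $0.98$.
\end{lem}

\begin{proof}
Put $\beta=B/\eps$, so that $\eta m\le\beta$ and $\sum_a\lambda_au_a=I\beta/\eps$. By \eqref{eq:u} and Lemma~\ref{lem:basic}(a),
\begin{equation}\label{eq:k}
e^{k_a}\le\beta,\qquad\frac{u_a}{25C_0}\le k_a\lambda_a\le\frac{u_a}{25}.
\end{equation}
For $V\ge\wt W/2$, all arguments of $H$ in $G(V)$ are at most $2/25$, so $G$ is nondecreasing. It therefore suffices to show that $G((1-\eps)W)<0<G((1+\eps)W)$. Fix one of the two signs. Put $V=(1\pm\eps)W$ and $h_a=H(k_a\lambda_a/(1\pm\eps))\in[0,u_a]$.

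\emph{Mean.} We have $\EE[G(V)]=\sum_a\phi_a(\mu_a)$, where $\phi_a(\mu)=\mu(H(k_a\mu)-h_a)$ is $2$-Lipschitz. By \eqref{eq:H} and \eqref{eq:k},
\[
\pm\phi_a(\lambda_a)\ge\frac{\eps k_a\lambda_a^2}{12}\ge\frac{\eps\lambda_au_a}{300C_0}.
\]
Since $\sum_a|\mu_a-\lambda_a|\le2\beta$, it follows that
\begin{equation}\label{eq:signal}
\pm\EE[G(V)]\ge\Big(\frac I{300C_0}-4\Big)\beta .
\end{equation}

\emph{Variance.} By Fact~\ref{fact:poi}, $\var[G(V)]\le\sum_a\mu_av_a$, where $v_a=\EE[(1-h_a-L_{N_a}(k_a))^2]$.

First consider the elements with $\mu_a>2\lambda_a$. Their rates $\mu_a$ sum to at most $2\sum_a(\mu_a-\lambda_a)_+\le2\beta$, and $v_a\le4e^{k_a}\le4\beta$. They contribute at most $8\beta^2$.

Now suppose that $0<\mu_a\le2\lambda_a$. Both $h_a$ and $1-J(k_a\mu_a)$ lie in $[0,u_a]$, so $v_a\le u_a^2+\var[L_{N_a}(k_a)]$. Put $x=k_a^2\mu_a$ and $y=B\sqrt{\lambda_a}$. Facts~\ref{fact:poi} and~\ref{fact:special} give
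\[
\var[L_{N_a}(k_a)]\le\sum_{j\ge1}\frac{x^j}{j!^3}\le x\Big(\sum_{i\ge0}\frac{x^{i/3}}{i!}\Big)^3=xe^{3x^{1/3}} .
\]
By \eqref{eq:k} and \eqref{eq:u}, $x\le\frac2{625}u_a^2/\lambda_a\le\frac2{625}\ln^3(e+y)$, so $e^{3x^{1/3}}\le\sqrt{e+y}$. Bounding $u_a/\lambda_a$ by the second and fourth terms of \eqref{eq:u}, we get
\[
\var[L_{N_a}(k_a)]\le Bu_a\cdot\min\Big\{1,\frac{\ln^{3/2}(e+y)}y\Big\}\sqrt{e+y}=O(Bu_a).
\]
These elements contribute $O(B\sum_a\lambda_au_a)=O(I\beta^2)$.

Hence $\var[G(V)]=O(I\beta^2)$. By \eqref{eq:signal} and Chebyshev's inequality, $G(V)$ fails to have the required sign with probability $O(C_0^2/I)\le0.01$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Choose $D\ge1000$ so that $D/(4C_0)$ exceeds the constant of Lemma~\ref{lem:p3}. Phase 2 draws at most $2m$ samples, and Phase 3 draws at most $100m$ with probability at least $0.99$. By the three lemmas, with probability at least $1-0.05-0.01-0.02-0.01>0.9$, the output is correct and $O(M_{\eta'}+M_{3D\eta})$ samples are drawn. Since $M_\eta$ is nondecreasing in $\eta$, this is at most $CM_{C\eta}$ for large $C$.
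\end{proof}

\section{Lower Bound for Robust Sum Estimation}

We construct two random scenarios. Scenario $0$ uses the given instance, and scenario $1$ sets some of its weights to zero. Let $\gamma=10\eps\le1/10$. We first describe what happens to a single element.

\begin{defn}
A \emph{gadget} for a rate $\lambda>0$ is a triple of bounded random variables $(X_0,X_1,b)$ with $X_0,X_1\ge0$ and $b\in\{0,1\}$, such that $X_1=0$ whenever $b=0$. Let $P_i$ be the law of a Poisson variable with random mean $X_i$. The \emph{cost} and the \emph{leakage} of the gadget are, respectively,
\[
\EE|X_0-\lambda|+\EE|X_1-(1+\gamma)b\lambda|\qquad\text{and}\qquad\He^2(P_0,P_1)=\sum_r\big(\sqrt{P_0(r)}-\sqrt{P_1(r)}\big)^2 .
\]
\end{defn}

Here $X_i$ is the rate of the element in scenario $i$, and $b=0$ means that it is deleted in scenario $1$. We use standard properties of the Hellinger distance. The quantity $\He^2$ is at most the $\ell_1$ distance, is at most the $\chi^2$ divergence, and is subadditive over products. The total variation distance is at most $\He$.

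Let $\pi_x$ be the mass function of $\Poi(x)$, and let $\Delta_j=\EE[(X_1-\lambda)^j]-\EE[(X_0-\lambda)^j]$. The following two formulas are standard (see \cite{WY}):
\begin{equation}\label{eq:mix}
\norm{P_1-P_0}_1\le\sum_{j\ge1}\frac{2^j|\Delta_j|}{j!},\qquad\qquad\sum_r\frac{(P_1(r)-P_0(r))^2}{\pi_\lambda(r)}=\sum_{j\ge1}\frac{\Delta_j^2}{j!\,\lambda^j}.
\end{equation}
For the first, expand $\pi_x$ around $x=\lambda$. Since $\partial_x\pi_x(r)=\pi_x(r-1)-\pi_x(r)$, the $j$th derivative has $\ell_1$ norm at most $2^j$. For the second, expand the identity $\sum_r\pi_x(r)\pi_y(r)/\pi_\lambda(r)=e^{(x-\lambda)(y-\lambda)/\lambda}$.

The \emph{honest gadget} has $X_0=\lambda$, $\Pr[b=1]=1/(1+\gamma)$ and $X_1=(1+\gamma)b\lambda$. It has cost zero and $\Delta_1=0$. The next lemma shows that a small cost makes many more moments agree.

\begin{lem}\label{lem:match}
Let $d\ge1$ be an integer, let $R\ge2\lambda$, and suppose that $\rho:=4\gamma\lambda d^2/R\le1/10$. There is a gadget of cost at most $5\rho\lambda$ with $8\eps\le\Pr[b=0]\le10\eps$ and $P_0\ge\pi_\lambda/2$, such that
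\[
\Delta_j=0\quad(j\le d+1),\qquad|\Delta_j|\le6\gamma\lambda^2d^2R^{j-2}\quad(j\ge d+2).
\]
\end{lem}

\begin{proof}
The Markov brothers' inequality says that a polynomial $Q$ of degree at most $d$ satisfies $\max|Q'|\le\frac{2d^2}{R-\lambda}\max|Q|$ on $[\lambda,R]$. So on these polynomials, the functional $Q\mapsto Q((1+\gamma)\lambda)-Q(\lambda)$ has norm at most $\rho$. By the Hahn--Banach and Riesz theorems, it is integration against a signed measure $\sigma=\sigma_0-\sigma_1$ on $[\lambda,R]$, where $\sigma_0,\sigma_1\ge0$ have total mass at most $\rho$.

Let $\nu_i$ be the probability measure that equals $\frac\lambda{\rho x}\sigma_i(dx)$ on $[\lambda,R]$ and has its remaining mass at $0$. Its mean is at most $\lambda$. With probability $1/(1+\rho)$, use the honest gadget. Otherwise, set $b=1$ and draw $X_i$ from $\nu_i$. The cost is at most $5\rho\lambda$, we have $P_0\ge\pi_\lambda/2$, and
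\[
\Pr[b=0]=\frac\gamma{(1+\gamma)(1+\rho)}\in[8\eps,10\eps].
\]

For a polynomial $f$, put $g(x)=(f(x)-f(0))/x$. The construction gives
\[
\EE[f(X_1)]-\EE[f(X_0)]=\frac\lambda{1+\rho}\Big(g((1+\gamma)\lambda)-g(\lambda)-\int g\,d\sigma\Big).
\]
This vanishes if $\deg f\le d+1$. For $f(x)=(x-\lambda)^j$, we have $g(x)=\sum_{i=0}^{j-1}(x-\lambda)^i(-\lambda)^{j-1-i}$. Hence $|g|\le R^{j-1}$ on $[\lambda,R]$, and $|g((1+\gamma)\lambda)-g(\lambda)|\le2\gamma\lambda^{j-1}$. Therefore
\[
|\Delta_j|\le2\gamma\lambda^j+\lambda\rho R^{j-1}\le6\gamma\lambda^2d^2R^{j-2}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:gadget}
Let $\lambda>0$, $B\ge1$ and $u=u_B(\lambda)$. There is a gadget with the following properties.
\begin{enumerate}
\item[(i)] Its cost is $O(\eps\lambda u)$, and is zero if $B=1$.
\item[(ii)] Its leakage is $O(\eps^2\lambda u/B)$.
\item[(iii)] $\Pr[b=0]\le10\eps$. Moreover, $\Pr[b=0]\ge8\eps$ if $u\le1/200$, and also if $B=1$ and $\lambda\le1$.
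\end{enumerate}
\end{lem}

\begin{proof}
We use the first of the following cases that applies.

\emph{Case 1: $u=B\lambda$.} This includes the case $B=1$, $\lambda\le1$. Use the honest gadget. We have $\lambda\le1$, $\Delta_1=0$ and $|\Delta_j|\le2\gamma\lambda^j$. By \eqref{eq:mix}, the leakage is at most
\[
4\gamma^2\sum_{j\ge2}\lambda^j/j!\le4\gamma^2\lambda^2=4\gamma^2\lambda u/B .
\]

\emph{Case 2: $B=1$ and $\lambda>1$.} Here $u=1$. Take $b=1$, $X_0=\lambda$ and $X_1=(1+\gamma)\lambda$. The cost is zero, and the leakage is $2-2e^{-\lambda(\sqrt{1+\gamma}-1)^2/2}\le\gamma^2\lambda$.

\emph{Case 3: $B>1$ and $u>1/200$.} Take $b=1$ and $X_0=X_1=\lambda$. The leakage is zero, and the cost is $\gamma\lambda\le200\gamma\lambda u$.

In the remaining cases, $B>1$, $u\le1/200$, and $u$ is one of the last two terms of \eqref{eq:u}. We apply Lemma~\ref{lem:match}, and use the bounds $i!\ge(i/e)^i$ and $j!\ge d^2(j-2)!$ for $j\ge d+2$.

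\emph{Case 4: $u=\lambda\ln(B/\eps)$.} Take $d=\lceil\ln(B/\eps)\rceil$ and $R=d/20$. Since $\lambda\le u$, we have $R\ge2\lambda$. Also, $\rho=80\gamma\lambda d\le160\gamma u\le1/10$, which gives (i) and (iii). By the first formula in \eqref{eq:mix}, the leakage is at most
\[
24\gamma\lambda^2\sum_{i\ge d}\frac{(d/10)^i}{i!}\le48\gamma\lambda^2e^{-d}\le\frac{48\gamma\eps\lambda^2}B=O(\eps^2\lambda u/B).
\]

\emph{Case 5: $u=\sqrt\lambda\ln^{3/2}(e+B\sqrt\lambda)$.} Take $d=\lceil\ln(e+B\sqrt\lambda)\rceil$ and $R=\sqrt{\lambda d}/10$. Since $\sqrt\lambda\le u$, we have $R\ge2\lambda$. Also, $\rho=40\gamma\sqrt\lambda\,d^{3/2}\le120\gamma u\le1/10$, which gives (i) and (iii). By $P_0\ge\pi_\lambda/2$ and the second formula in \eqref{eq:mix}, the leakage is at most
\[
72\gamma^2\lambda^2d^2\sum_{i\ge d}\frac{(d/100)^i}{i!}\le144\gamma^2\lambda^2d^2e^{-3d}\le144\gamma^2\lambda^2e^{-d}\le\frac{144\gamma^2\lambda^{3/2}}B .
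\]
This is $O(\eps^2\lambda u/B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $t$ be a large absolute constant, and put $m=M_{\eta/t}/t$ and $C=500t$. By Lemma~\ref{lem:basic}(b),
\[
I:=I_\eta(m)\le1/t\qquad\text{and}\qquad M_{\eta/C}/C\le m/500 .
\]
Suppose, for a contradiction, that on every $\eta$-approximate sampler for the instance, the estimator draws at most $m/500$ samples with probability at least $9/10$.

If $m<500$, the estimator draws no sample with probability at least $9/10$, and this probability is the same on all instances. On each instance it must then give a correct answer without sampling with probability at least $2/3-1/10>1/2$. This is impossible for two instances whose sums are far apart. So assume $m\ge500$.

\emph{The scenarios.} For each $a$ with $p_a>0$, independently draw the gadget $(X_{0,a},X_{1,a},b_a)$ of Lemma~\ref{lem:gadget}, with $\lambda_a=mp_a$ and $B=\max\{1,\eps\eta m\}$. Elements of weight zero get rates zero and $b_a=1$. Write $u_a=u_B(\lambda_a)$. Scenario $0$ has weights $w(a)$. Scenario $1$ has weights $b_aw(a)$, with sum $W'$. In scenario $i$, the sampler picks $a$ with probability proportional to $X_{i,a}$.

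\emph{The sums are separated.} Let $A'$ be the set of elements with $0<p_a\le\eps^2$ and $\Pr[b_a=0]\ge8\eps$. We claim that $p(A')\ge0.45$. If $m\le1/\eps^2$, then $B=1$, and $p_a\le\eps^2$ implies $\lambda_a\le1$. The claim then follows from (iii) and lightness. If $m>1/\eps^2$, then
\[
\sum_ap_au_a=\frac{IB}{\eps^2m}\le I\le1/t .
\]
So the elements with $u_a>1/200$ have mass at most $200/t\le0.05$, and the claim follows again.

The variable $\sum_{a\in A'}(1-b_a)p_a$ has mean at least $3.6\eps$ and variance at most $10\eps^3$. By Chebyshev's inequality, $W'\le(1-2\eps)W$ except with probability $10\eps/1.6^2\le0.04$. In that case $(1+\eps)W'<(1-\eps)W$. Also, $\EE[W-W']\le W/10$, so $W'\ge W/10$ except with probability $1/9$.

\emph{The samplers are valid.} The gadgets have total cost zero if $B=1$. Otherwise their total cost is $O(\eps\sum_a\lambda_au_a)=O(IB/\eps)=O(\eta m/t)$. So for large $t$, with probability at least $0.99$,
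\begin{equation}\label{eq:budget}
\sum_a|X_{0,a}-\lambda_a|+\sum_a|X_{1,a}-(1+\gamma)b_a\lambda_a|\le\eta m/10 .
\end{equation}
For nonzero nonnegative vectors $x$ and $y$, their normalizations have total variation distance at most $\norm{x-y}_1/\norm y_1$. Hence \eqref{eq:budget} makes the sampler of scenario $0$ well defined and $\eta$-approximate for the given instance. Together with $W'\ge W/10$, it does the same in scenario $1$ for the weights $b_aw(a)$.

\emph{The scenarios are hard to distinguish.} In scenario $i$, draw $N_a\sim\Poi(X_{i,a})$ independently. Form a list with $N_a$ copies of $(a,w(a))$ for each $a$, in uniformly random order. Given the gadgets, this is a sequence of $\Poi(\sum_aX_{i,a})$ independent samples from the sampler. The listed weights are correct in both scenarios, since deleted elements never appear.

Run the estimator on the list. Let $\mathcal E$ be the event that it halts without needing further samples and returns at least $(1-\eps)W$. In each scenario the counts $N_a$ are independent, and the list is obtained from them by the same rule. By (ii), the total leakage is $O(I)$, so
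\[
\big|\Pr\nolimits_0[\mathcal E]-\Pr\nolimits_1[\mathcal E]\big|=O(t^{-1/2})\le0.01 .
\]
In scenario $0$, \eqref{eq:budget} gives $\sum_aX_{0,a}\ge0.99m$. Since $m\ge500$, the list then has at least $m/2$ entries with probability at least $0.99$. Using the correctness of the estimator in both scenarios, we obtain
\[
\Pr\nolimits_0[\mathcal E]\ge\tfrac23-0.1-0.01-0.01>0.54,\qquad\Pr\nolimits_1[\mathcal E]\le\tfrac13+0.04+\tfrac19+0.01<0.50 .
\]
This is a contradiction.
\end{proof}

Both scenarios use the same set $A$, so the lower bound also holds when $n$ is known.

\subsection{Bounds in terms of $\norm p_2$ and $n$}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Part (a) follows from Theorem~\ref{thm:ub} and Lemma~\ref{lem:basic}(c). Changing $\eta$ by a constant factor changes $F$ by at most a constant factor. Also, the instance with $n\ge1/\eps^2$ equal weights is $\eps$-light and has $1/\norm p_2^2=n$. So for (b) and (c), it suffices to prove that $M_\eta=\Omega(F(1/\norm p_2^2))$, and that $M_\eta=O(F(n))$ when $n\ge1/\eps^2$ and $\eta\le\eps/4$. For a given $N$, we write
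\[
\lambda=m/N,\qquad z=\eta^2N/\eps,\qquad z'=\eta^4N/\eps^2 .
\]

\emph{Lower bound.} Let $N=1/\norm p_2^2$ and $m=M_\eta$. By Lemma~\ref{lem:basic}(a), $u_B(\lambda_a)\le(1+\lambda_a/\lambda)u_B(\lambda)$. Since $\sum_ap_a\lambda_a=\lambda$ and $I_\eta(m)=1$, we get
\[
\frac{\eps^2m}B\,u_B(\lambda)\ge\frac12 .
\]
The bound $u_B(\lambda)\le B\lambda$ gives $m\ge\sqrt{N/2}/\eps$. If $\eta^2N\le4$, then $F(N)=O(\sqrt N/\eps)$ and we are done. Otherwise $B=\eps\eta m>1$ and $u_B(\lambda)\ge\eta/(2\eps)$, so
\[
m\ln(\eta m)\ge\frac{\eta N}{2\eps},\qquad m\ln^3(e+B\sqrt\lambda)\ge\frac{\eta^2N}{4\eps^2}.
\]
Either $m\ge\eta N/\eps$ or $\eta m\le z$. In both cases, $m$ is at least half of the second term of $F(N)$. Similarly, either $m\ge\eta^2N/\eps^2$ or $B\sqrt\lambda\le z'$. In both cases, $m$ is at least a quarter of the third term.

\emph{Upper bound.} Let $N=n$ and $m=\kappa F(n)$ for a large constant $\kappa$. The elements with $p_a\ge1/(2n)$ carry at least half of the weight, so
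\[
I_\eta(m)\ge\frac14\cdot\frac{\eps^2m}B\,u_B(\lambda).
\]
We check that each term of \eqref{eq:u}, multiplied by $\eps^2m/B$, is at least $4$. The first gives $\min\{\eps^2m,\eps/\eta\}\ge4$, and the second gives $\eps^2m^2/n\ge\kappa^2$. This suffices if $B=1$.

If $B>1$, then $\eps^2m/B=\eps/\eta$. The last two terms of $F(n)$ give
\[
B/\eps=\eta m\ge\max\Big\{100,\frac z{\ln(e+z)}\Big\},\qquad B\sqrt\lambda\ge\frac{z'}{\ln^{9/2}(e+z')}.
\]
Hence $\ln(B/\eps)=\Omega(\ln(e+z))$ and $\ln(e+B\sqrt\lambda)=\Omega(\ln(e+z'))$. So the third and fourth products are $\Omega(\kappa)$ and $\Omega(\sqrt\kappa)$. Thus $I_\eta(m)\ge1$ for large $\kappa$.
\end{proof}

\section{Conclusions}

For $\eps\le1/100$ and $\eta\le\eps/C$, the sample complexity of robust sum estimation on an $\eps$-light instance is $M_\eta$, up to constant factors in the sample size and in $\eta$. For fixed $\eps$, the $1/\norm p_2$ rate of \cite{BMP} extends to sampler error of order $\norm p_2$, and on these instances it extends no further. We have not determined the optimal dependence on the failure probability, or the complexity of instances that are not $\eps$-light.

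The moment estimation result of \cite{BMP} has no robust counterpart. Let $h>1$ and $\eta\ge(3\eps)^{1/h}\norm p_h$, and add one element of weight $\eta W$ to the instance. The old distribution $p$ is an $\eta$-approximate sampler for the new instance, while $\sum_aw(a)^h$ grows by a factor of at least $1+3\eps$. No number of samples gives an estimate that is correct on both instances with probability $2/3$.

\end{document}
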